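\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Cost of Listening for Version Age on an Erasure Line: Feedback Versus Carrier Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acknowledgments allow a relay to stop transmitting once a version is delivered, but they do not tell a receiver when the next version will arrive. We determine the price of this uncertainty for the Version Age of Information (VAoI) when both listening and transmitting consume energy. The network is a slotted line of $N$ independent, identical erasure links with a fixed success probability in $(0,1)$, and each node has an activity budget $\psi$ bounded away from one. Performance is measured by the excess VAoI over the always-on network, normalized by the version rate. If an erased packet cannot be distinguished from silence, the optimal excess is $\Theta(1/\psi+\sqrt{N/\psi})$ for all sufficiently large $N$. The lower bound covers every causal policy, even with arbitrary headers and free, unlimited feedback. If instead a listener reliably detects that a transmission was attempted, the optimal excess is $O(\psi^{-1}\log(2/\psi))$ for every $N$. This order is tight for a fixed version rate, small $\psi$, and $N\ge2\psi^{-2}$. Bounded excess thus requires $(1-o(1))N$ listening nodes on average in the first model, but only $O(\sqrt N\log N)$ active nodes in the second. The main converse rests on a bound for the probability that a random walk avoids a frozen random path.
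\end{abstract}

\section{Introduction}
Monitoring networks must keep a remote receiver up to date while their radios stay off for most of the time. The Age of Information (AoI) \cite{kaul} measures staleness in units of time. The Version Age of Information (VAoI) \cite{gossip} counts the source changes that the receiver has yet to learn.

Delfani and Pappas \cite{dp} recently studied VAoI on a line of erasure links with acknowledgment (ACK) feedback. In their design, a rate-constrained source follows a threshold rule, and each relay transmits a version only until it is acknowledged. The resulting VAoI exceeds that of an always-on network by an amount independent of the number of hops. This suggests that feedback makes long networks both fresh and energy efficient.

That design counts transmissions and assumes that every receiver always listens. In low-power radios, idle listening is a major source of energy consumption \cite{smac}. A sleeping receiver delays any version that reaches its link. To sleep safely, it must therefore predict arrival times, which depend on all upstream erasures.

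In this work, we ask whether the conclusion survives when listening is counted. In the standard erasure model it does not, for any policy. If receivers sleep for any fixed fraction of the time, the excess VAoI grows at least as $\sqrt N$ over $N$ hops, however rich the feedback is. One reliable bit in the \emph{forward} direction restores an excess that is bounded in $N$. It suffices that a listener can tell an erased packet from silence.

\subsection{Main Contributions}
For independent, identical links with a fixed success probability and an activity budget $\psi\le\psi_0<1$, we obtain the following results.
\begin{itemize}
\item We prove that every feedback policy has normalized excess VAoI $\Omega(1/\psi+\sqrt{N/\psi})$ for large $N$. Only the network average of the listening rates needs to be constrained (Theorem~\ref{thm:conv}).
\item We attain this order with a simple policy that uses ordinary ACKs and meets the budget at every node (Theorem~\ref{thm:app}).
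\item With error-free carrier sensing, we construct a policy whose excess is $O(\psi^{-1}\log(2/\psi))$ uniformly in $N$ (Theorem~\ref{thm:alarm} and Corollary~\ref{cor}).
\item We show that this logarithm is necessary for a fixed version rate, small $\psi$, and $N\ge2\psi^{-2}$ (Theorem~\ref{thm:cs}).
\end{itemize}

\subsection{Related Works}
Multi-hop freshness has been studied for preemptive servers \cite{yates,bedewy}, for a resource-constrained relay \cite{gu}, and for VAoI with a constrained source \cite{dp,dp0}. These works do not charge receivers for listening. The energy cost of receiving feedback is examined in \cite{munari}, and sleeping sources are optimized in \cite{sleep}, both over one hop. Our backward paths adapt the representation of age as a sum of per-hop delays \cite{yates,dp}.

The sensor network literature trades delay or reliability against listening through staggered schedules \cite{kesh}, optimized wake-up frequencies \cite{cohen}, and listening windows that absorb clock errors \cite{wu}. These studies optimize within specified families of protocols. Our appointment policy is a staggered schedule of this type. The new point is that no adaptive policy improves on its order.

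Sending a wake-up tone ahead of the data appears in \cite{ptw}. The closest lower bound known to us is that of Chang \emph{et al.} \cite{chang}. They show that a single broadcast along a noiseless path of $N$ nodes with unknown positions needs $\Theta(\log N)$ energy, attainable in $O(N)$ time. Our alarm policy also uses advance warnings and a logarithmic number of listening slots per update. Here positions are known, the uncertainty comes from erasures, and the delay must match the always-on delay up to an additive term. We also use the classical $n^{-1/2}$ density decay of coalescing walks \cite{bg}.

Mallein and Mi{\l}o\'s \cite{mm} proved that a Brownian motion stays above an independent, frozen Brownian path until time $T$ with probability $T^{-\gamma+o(1)}$, where $\gamma>1/2$. Our converse uses the upper bound $\gamma<1$, in a form that is uniform over scales. We prove this bound below.

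\section{System Model and Formulation}
Node $0$ is the source, nodes $1,\dots,N-1$ are relays, and node $N$ is the destination. All nodes share the slot index $t=0,1,\dots$.

\subsubsection{Communication Links}
Link $n$ joins node $n-1$ to node $n$. Its success indicators $h_n(t)$ are Bernoulli$(p)$, independent over $n$ and $t$, with $0<p<1$. Put $\epsilon=1-p$ and $\sigma=\sqrt\epsilon/p$.

Let $a_n(t)\in\{0,1\}$ indicate that node $n$ transmits, and let $b_n(t)\in\{0,1\}$ indicate that it listens. A node may do both in one slot. A packet is delivered on link $n$ if and only if $a_{n-1}(t)b_n(t)h_n(t)=1$.

\subsubsection{Version Generation}
The source version satisfies $V_0(t+1)=V_0(t)+w(t)$. The $w(t)$ are i.i.d.\ Bernoulli$(p_g)$, independent of the links, with $0<p_g\le1$. All versions start at zero. A delivery on link $n$ sets $V_n(t+1)=V_{n-1}(t)$, and otherwise $V_n$ is unchanged. Setting $b\equiv1$ gives the model of \cite{dp} with identical links.

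\subsection{Policies, Feedback and Carrier Sensing}
The observation $y_n(t)$ is the delivered packet, or $\emptyset$ if there is none. At the source, $y_0(t)=w(t)$. Node $n$ knows
\[
\mathcal I_n(t)=\big(U;\ y_i(s):\ i\ge n,\ s<t\big),
\]
where $U$ is common randomness independent of $(h,w)$. Thus all downstream observations are fed back instantly and at no cost.

In a \emph{feedback policy}, $a_n(t)$, $b_n(t)$, and the packet header are arbitrary measurable functions of $\mathcal I_n(t)$. In a \emph{carrier-sensing policy}, $y_n(t)$ also contains $a_{n-1}(t)$ whenever $b_n(t)=1$. The policies that we construct use only one-hop ACKs, exchanged in slots in which both nodes are already active.

\subsection{Metrics: Activity Rates and VAoI}
Let $\bar\eta_n$, $\bar\nu_n$, and $\bar\Delta_N$ denote $\limsup_T T^{-1}\sum_{t<T}\E[\cdot]$ applied to $a_n(t)$, $b_n(t)$, and $\Delta_N(t)=V_0(t)-V_N(t)$, respectively. The always-on network has the smallest possible VAoI, $p_gN/p$ \cite{dp}. We define the \emph{excess} as
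\[
X=\bar\Delta_N/p_g-N/p\ge0 .
\]

\subsection{Problem Formulation}
The problem is
\begin{equation}\label{eq:P}
\inf X\quad\text{subject to}\quad \bar\eta_n+\bar\nu_n\le\psi,\quad 0\le n\le N .
\end{equation}
Its values over feedback and carrier-sensing policies are $X^*_{\rm fb}$ and $X^*_{\rm cs}$. Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and may change between occurrences. We write $x\wedge y=\min(x,y)$.

\section{VAoI Optimization with Feedback}
\subsection{A Lower Bound for All Policies}
A receiver can learn about upstream erasures from stale packets. For example, a packet that has crossed many links unusually fast suggests that no newer version is close behind it. A converse must therefore show that sleeping remains risky \emph{given} everything the receiver could have learned.

Fix a feedback policy with $X<\infty$. Define timestamps by $S_0(t)=t$, $S_n(0)=0$, and
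\[
S_n(t+1)=S_n(t)+b_n(t)h_n(t)d_n(t),
\]
where $d_n=S_{n-1}-S_n$. Put
\[
A_n(t)=t-S_n(t),\qquad e_n(t)=(1-b_n(t))\,d_n(t).
\]
Thus $e_n$ is the backlog waiting at a sleeping receiver. We write $\av Z$ for the limit of $T^{-1}\sum_{t<T}\E Z(t)$, along one sequence of horizons for which all averages used below exist.

\begin{lemma}\label{lem:basic}
With $\Lambda=X+\sigma\sqrt N$,
\[
\sum_{n=1}^N\av{e_n}\le X,\qquad \av{|A_n-n/p|}\le\Lambda\quad(n\le N).
\]
\end{lemma}

\begin{lemma}\label{lem:spread}
For integers $1\le x<j\le N$, let $M_j=S_{j-x}-S_j$. Then:
\begin{enumerate}
\item[(a)] $\av{M_j\wedge(x/p)}\ge x/p-2\Lambda$;
\item[(b)] $\av{M_j\wedge K}\ge x/4$ for integers $K\ge\max(16\Lambda,2x/p)$.
\end{enumerate}
\end{lemma}
\begin{proof}Both lemmas are proved in Appendix~\ref{app:basic}.\end{proof}

A receiver's upstream information reaches it along a backward random path. The next two lemmas treat that path as a frozen wall. They bound the chance that a second path, carrying newer data, avoids it.

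\begin{lemma}\label{lem:bm}
Let $B,W$ be independent standard Brownian motions, let $L'>0$, and define
\[
\mathcal O_T=\Big\{\min_{s\le T}(1+B_s-W_s)>0,\ B_T-W_T>L'\sqrt T\Big\}.
\]
There is an absolute constant $q>0$ such that, for $T=3^I$ with $I\in\mathbb N$,
\[
\E[-\ln\Prb(\mathcal O_T\mid W)]\le\ln T-qI+C(L').
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:bm}.\end{proof}

\begin{lemma}\label{lem:wall}
Let $\xi,\xi'$ be independent i.i.d.\ Bernoulli$(p)$ sequences of length $m$, and let $Z_k=1+\sum_{i\le k}(\xi_i'-\xi_i)$. Given $\delta\in(0,1)$ and $L\ge1$, there are $m_*$ and $C_*$, depending on $(p,\delta,L)$, with the following property. For every $m\ge m_*$, there exist a set $\mathcal A$ with $\Prb(\xi\in\mathcal A)\ge1-\delta$ and a weight $\omega(\xi,\xi')\ge0$ such that:
\begin{enumerate}
\item[(i)] $\omega=0$ unless all $Z_k\ge1$ and $Z_m\ge L\sqrt m$;
\item[(ii)] $\E[\omega\mid\xi]=\one\{\xi\in\mathcal A\}$;
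\item[(iii)] $\sum_{k=0}^{m-1}\E\omega_k\le C_*m/2$, where $\omega_k$ is the maximum of $\omega$ over all continuations of $(\xi_i,\xi_i')_{i\le k}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:wall}.\end{proof}

These weights show that upstream backlog must be paid for either by listening or by excess age.

\begin{proposition}\label{prop:key}
Suppose $\sum_n\bar\nu_n\le N\psi$. With the constants of Lemma~\ref{lem:wall}, let $m\ge m_*$, $x=\lfloor L\sqrt m\rfloor$, and $m+x<N$. For every $K>0$,
\begin{equation}\label{eq:key}
\begin{split}
(N-m-x)(1-\delta)\min_{x<j\le N}&\av{M_j\wedge K}\\
&\le NK\psi+C_*mX .
\end{split}
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\begin{theorem}\label{thm:conv}
For $p,\psi_0\in(0,1)$, there are $c>0$ and $N_0$, depending only on $(p,\psi_0)$, such that the following holds. For all $N\ge N_0$, $\psi\in(0,\psi_0]$, and $p_g\in(0,1]$, every feedback policy with $N^{-1}\sum_{n=1}^N\bar\nu_n\le\psi$ satisfies
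\[
X\ge c\left(\frac1\psi+\sqrt{\frac N\psi}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\subsection{The Appointment Policy}
Choose an integer period $K$ and a slack $\mu>0$. Node $n$ wakes for round $j\ge1$ at time $jK+o_n$, where $o_n=\lceil(n-1)(1/p+\mu)\rceil$, and stays awake until that round arrives.

Formally, let $O_n(t)=\lfloor(t-o_n)/K\rfloor$. Each node keeps a round counter, with $F_0(t)=\lfloor t/K\rfloor$ and $F_n(0)=0$. Node $n$ listens if and only if $F_n<O_n$. Node $n-1$, which knows $F_n$ from ACKs, transmits if and only if $F_n<F_{n-1}\wedge O_n$. Upon delivery, $F_n$ is set to $F_{n-1}\wedge O_n$.

\begin{theorem}\label{thm:app}
For all $N\ge1$ and $\psi\in(0,1)$, some appointment policy is feasible for \eqref{eq:P} and has
\[
X\le\sigma\sqrt{N\Big(2+\frac1\psi\Big)}+\frac{3}{2p\psi}+2 .
\]
Hence $X^*_{\rm fb}=\Theta(1/\psi+\sqrt{N/\psi})$ in the range of Theorem~\ref{thm:conv}.
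\end{theorem}
\begin{proof}See Appendix~\ref{app:app}.\end{proof}

\section{VAoI and Activity Rates Under Carrier Sensing}
A carrier can be relayed at one hop per slot, whereas data advance at mean speed $p$. A version can therefore announce itself. The difficulty is that the announcement also needs listening nodes.

\subsection{The Alarm Policy}
\emph{Lane} $u\ge0$ consists of slot $u+n-1$ on link $n$, for every $n$. Anything received on a lane can be forwarded on the same lane.

We group consecutive lanes into nested \emph{cells}. A level-$0$ cell consists of two \emph{probe lanes}. A level-$l$ cell consists of two probe lanes followed by two level-$(l-1)$ cells, so its length is $\lambda_l=2^{l+2}-2$. The lanes are tiled by cells of a top level $l^*$ with $\lambda_{l^*}\ge K+4N$, where $K\ge1$ is an integer parameter. Every lane is a probe lane of exactly one cell.

Let $r_l=\lceil8\lambda_l/\epsilon\rceil$. On the first probe lane of a level-$l$ cell, the nodes at even multiples of $r_l$ are \emph{barriers}. On the second, those at odd multiples are barriers. Let $z_l(n)$ be the multiple of $r_l$ in $[n-2r_l,n-r_l)$, possibly negative. The cell's \emph{decisive lane} for node $n$ is the probe lane on which $z_l(n)$ is a barrier position. On that lane, no barrier lies strictly between $z_l(n)$ and $n$.

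The policy has four rules.
\begin{enumerate}
\item The source becomes \emph{pending} on lanes $K,2K,\dots$. A relay becomes pending when it receives a data packet. An ACK for a data packet ends the pending state.
\item A node is \emph{alarmed} on a lane if it is pending, or if it sensed a carrier on that lane and is not a barrier. The source is also alarmed on both probe lanes of every cell containing a positive multiple of $K$.
\item A node transmits exactly when it is alarmed and its successor is listening. It sends a data packet if pending, and a dummy packet otherwise.
\item Node $n$ listens by default. Suppose it listens and senses no carrier on its decisive lane of a cell of length at least $4\ln(n+1)$. It then stops listening (\emph{sleeps}) for the rest of that cell.
\end{enumerate}
Rule 3 is implementable because a node's own transmissions determine when its successor sleeps.

\begin{theorem}\label{thm:alarm}
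For all $N,K\ge1$, the alarm policy has $X\le K/2+2$ and
\[
\bar\eta_{n-1}\le\bar\nu_n\le C\,\frac{\ln(K+\sqrt n)}{K+\sqrt n},\qquad1\le n\le N .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:alarm}.\end{proof}

\subsection{Optimality and Comparison}
\begin{theorem}\label{thm:cs}
There are $c,\psi_1>0$, depending on $(p,p_g)$, such that $X^*_{\rm cs}\ge c\,\psi^{-1}\ln(1/\psi)$ whenever $\psi\le\psi_1$ and $N\ge2\psi^{-2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cs}.\end{proof}

\begin{corollary}\label{cor}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] $X^*_{\rm cs}\le C\psi^{-1}\ln(2/\psi)$ for all $N$ and $\psi\in(0,1)$.
\item[(b)] Carrier sensing achieves $X\le5/2$ with total activity $\sum_n(\bar\eta_n+\bar\nu_n)=O(\sqrt N\log N)$.
\item[(c)] Any sequence of feedback policies with $X=o(\sqrt N)$ has $\sum_{n=1}^N\bar\nu_n=(1-o(1))N$.
\end{enumerate}
\end{corollary}
\begin{proof}
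For (a), take $K$ in Theorem~\ref{thm:alarm} to be a large multiple of $\psi^{-1}\ln(2/\psi)$, rounded up. For (b), take $K=1$. Part (c) follows because Theorem~\ref{thm:conv} holds for every $\psi_0<1$.
\end{proof}

\textit{Remark:} The lower bounds are scaling laws. The constant $c$ produced by the proof of Theorem~\ref{thm:conv} is extremely small, and $N_0$ is very large, so neither is suitable for numerical design. The square-root term dominates when $N\psi$ is large.

\section{Conclusion}
We determined the order of the optimal excess VAoI on a long line of identical erasure links when listening is charged. With feedback alone it is $1/\psi+\sqrt{N/\psi}$, and ordinary ACKs already attain this order. Error-free carrier sensing removes the growth in $N$, and leaves order $\psi^{-1}\log(1/\psi)$ for small budgets on sufficiently long lines. Sharp constants, heterogeneous links, and imperfect carrier detection remain open.

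\appendices

\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:spread}}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Induction on $t$ gives $S_{n-1}(t)\ge S_n(t)$ and $V_n(t)\le V_0(S_n(t))$.

Fix $g\ge0$, and compare two runs that differ only in $w(g)$. We claim that the set $\mathcal N(t)=\{n:S_n(t)\le g\}$, and the information of its members, agree in both runs. Assume this at time $t$. A member $n\ge1$ makes the same listening decision in both runs. It leaves the set exactly when $n-1\notin\mathcal N(t)$ and $b_n(t)h_n(t)=1$. If it stays, then either its predecessor is a member or $y_n(t)=\emptyset$, so its observation agrees. The source stays only if $t<g$, when its observation also agrees. Since $\mathcal N(t+1)$ contains all nodes downstream of any member, the claim follows.

Thus $\{S_N(t)\le g\}$ is independent of $w(g)$, and
\[
\E\Delta_N(t)\ge\sum_{g<t}\E\big[w(g)\one\{S_N(t)\le g\}\big]=p_g\E A_N(t).
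\]
Hence $\av{A_N}\le N/p+X$. As $A_N$ grows by at most one per slot, $\sum_{t\le T}A_N(t)\ge A_N(T)^2/2$, so $\E A_N(T)=O(\sqrt T)$. In particular, fixed time shifts do not change any average that we use.

Now $\E S_n(T)=p\sum_{t<T}\E[b_n(t)d_n(t)]$ and $\E S_n(T)/T\to1$. Therefore $\av{b_nd_n}=1/p$. Since $A_n=\sum_{i\le n}d_i$,
\[
\av{A_n}=n/p+\sum_{i\le n}\av{e_i}.
\]
Taking $n=N$ proves the first inequality.

Let $A_n^\circ\le A_n$ be the age obtained with $b\equiv1$. It is distributed as a sum of $n$ independent geometric$(p)$ variables, truncated at $t$. Thus $\av{A_n-A_n^\circ}\le X$ and $\av{|A_n^\circ-n/p|}\le\sigma\sqrt n$, which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Since $M_j=A_j-A_{j-x}$, we have $\av{|M_j-x/p|}\le2\Lambda$. This gives (a).

For (b), consider the event that $|A_{j-x}(s)-(j-x)/p|$ and $|A_j(s+2K)-j/p|$ are both at most $K/4$. By Markov's inequality, its probability averaged over $s$ is at least $1-8\Lambda/K\ge1/2$. On this event,
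\[
S_j(s+2K)-S_{j-x}(s)\ge2K-x/p-K/2\ge K .
\]
Choose $K$ integers $g$ in $(S_{j-x}(s),S_j(s+2K)]$. Timestamps advance at most one hop per slot, so each chosen $g$ satisfies $S_j(t)<g\le S_{j-x}(t)$ for at least $x$ times $t\in[s,s+2K)$. At any one time, at most $M_j(t)\wedge K$ of them do so. Hence $\sum_{t=s}^{s+2K-1}(M_j(t)\wedge K)\ge xK$ on the event. Averaging gives $2K\av{M_j\wedge K}\ge xK/2$.
\end{proof}

\section{Proof of Lemma \ref{lem:bm}}\label{app:bm}
\begin{proof}
We use the following entropy inequality \cite{lehec}. If $\tilde B$ is a Brownian motion and $u$ is an adapted drift, the law of $\tilde B+\int u$ on $[0,T]$ has relative entropy at most $\frac12\E\int_0^Tu^2$ with respect to Wiener measure. If this law is supported on a set $\mathcal O$, it follows that $-\ln\Prb(B\in\mathcal O)\le\frac12\E\int_0^Tu^2$. We apply this conditionally on $W$, so the drift may depend on the whole path of $W$.

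Let $\tilde B$ be independent of $W$, and let $D$ be the strong solution of
\[
D_s=1+\tilde B_s-W_s+\int_0^s\frac2{D_r}\,dr .
\]
Then $D/\sqrt2$ is a three-dimensional Bessel process, so $D>0$ and $\E D_s^2=1+6s$. It\^o's formula gives $d\ln D=D^{-1}d(\tilde B-W)+D^{-2}ds$. Localization and Jensen's inequality yield
\begin{equation}\label{eq:bessel}
\E\int_0^T\frac2{D^2}\le\ln(1+6T),\qquad\E\int_0^T\frac2D\le\sqrt{6T}.
\end{equation}
The drift $2/D$ alone would give exponent one. We improve it by moving upward before large rises of the wall.

For $\tau=3^i$, $0\le i<I$, let $\chi_\tau=\one\{W_{3\tau}-W_{2\tau}>10\sqrt\tau\}$. The number $q=\E\chi_\tau>0$ does not depend on $\tau$. Set $v=\chi_\tau/\sqrt\tau$ on $[\tau,2\tau)$, $v=-\chi_\tau/\sqrt\tau$ on $[2\tau,3\tau)$, and $v=0$ on $[0,1)$. Then $\int_0^sv\ge0$ for all $s$, and $\int_0^Tv=0$.

Take $u=2/D+v+\alpha$, with $\alpha=(L'+1)/\sqrt T$. The controlled path satisfies
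\[
1+\tilde B_s+\int_0^su-W_s=D_s+\int_0^sv+\alpha s ,
\]
so it belongs to $\mathcal O_T$ almost surely.

The indicator $\chi_\tau$ is independent of $\tilde B$ and of $(D_s)_{s\le2\tau}$. Also, $\E D_{2\tau}\le\sqrt{13\tau}$. The equation for $D$ therefore gives
\begin{align*}
\E\Big[\chi_\tau\int_\tau^{2\tau}\frac2D\Big]&\le q\sqrt{13\tau},\\
\E\Big[\chi_\tau\int_{2\tau}^{3\tau}\frac2D\Big]&\ge q\big(10\sqrt\tau-\sqrt{13\tau}\big).
\end{align*}
Consequently,
\[
\E\int_\tau^{3\tau}\Big(\frac{v^2}2+\frac{2v}D\Big)\le q(1+2\sqrt{13}-10)\le-q .
\]
Expanding $u^2$ and using \eqref{eq:bessel}, we obtain
\[
\frac12\E\int_0^Tu^2\le\ln(1+6T)-qI+\sqrt6(L'+1)+\frac{(L'+1)^2}2 ,
\]
which proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:wall}}\label{app:wall}
\begin{proof}
Constants in this proof may depend on $(p,\delta,L)$. Apply Lemma~\ref{lem:bm} with $L'=2L/\sqrt{p\epsilon}$. Fix $T=3^I$ so large that its bound is less than $\ln T$, and put $R=T+1$. Choose $0<\theta'<\theta<1$ with
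\begin{equation}\label{eq:theta}
\E[-\ln\Prb(\mathcal O_T\mid W)]<\theta'\ln R .
\end{equation}

\emph{Blocks.} Let $m_j=\lfloor mR^{-j}\rfloor$, and let $J$ be the last index with $m_J\ge m_*$, where $m_*$ is a large integer. For $j<J$, block $j$ consists of the steps in $(m_{j+1},m_j]$. Let $\mathcal E_j$ be the event that the partial sums of $\xi'-\xi$ within this block stay above $-\sqrt{m_{j+1}}$ and end at or above $L\sqrt{m_j}$.

Block $J$ consists of the first $m_J<Rm_*$ steps. Let $\mathcal E_J$ be the event that all $\xi_i'=1$ in this block and $\sum_{i\le m_J}(1-\xi_i)\ge L\sqrt{m_J}$. On $\bigcap_j\mathcal E_j$, all $Z_k\ge1$ and $Z_m\ge L\sqrt m$. The variables $\pi_j=\Prb(\mathcal E_j\mid\xi)$ are independent.

\emph{Tails.} Fix $j<J$, write $n=m_j$ and $a=(2R)^{-1/2}$, and count steps from the start of the block. Hoeffding's lemma and the maximal inequality for supermartingales show that centered Bernoulli sums ever reach the line $\alpha k+y$ with probability at most $e^{-8\alpha y}$, for $\alpha,y>0$. Hence, with probability at least $1-e^{-4a\zeta}$,
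\begin{equation}\label{eq:line}
\sum_{i\le k}(\xi_i-p)<\frac{\zeta k}{\sqrt n}+\frac{a\sqrt n}2\quad\text{for all }k .
\end{equation}
Let $\mathcal H$ be the event that $\sum_{i\le k}(\xi_i'-p)>2\zeta k/\sqrt n-a\sqrt n/2$ throughout the block. If $\zeta\ge2L+2$, then $\mathcal H$ and \eqref{eq:line} imply $\mathcal E_j$.

Let $\zeta_0\le\zeta\le n^{1/4}$, with $\zeta_0$ a large constant. If the parameter of $\xi'$ is changed to $p+3\zeta/\sqrt n$, the same maximal inequality gives $\mathcal H$ probability at least $1/2$. The likelihood ratio has second moment at most $e^{9\zeta^2/(p\epsilon)}$. By Cauchy--Schwarz, $\Prb(\mathcal H)\ge\frac14e^{-9\zeta^2/(p\epsilon)}$. Thus, for a constant $C_1$,
\[
\Prb(-\ln\pi_j>C_1\zeta^2)\le e^{-4a\zeta}.
\]
It follows that the variables $H_j=(-\ln\pi_j)\wedge C_1\sqrt{m_j}$ have uniformly bounded fourth moments. Moreover, for large $m_*$, the following holds with probability at least $1-\delta/2$: $H_j=-\ln\pi_j$ for all $j<J$, and $\pi_J\ge p^{Rm_*}$.

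\emph{Means.} The law of $H_j$ depends only on $m_j$, since $m_{j+1}=\lfloor m_j/R\rfloor$. Rescale the block to $[0,T]$, and divide the centered sums of $\xi$ and $\xi'$ by $\sqrt{p\epsilon\,m_{j+1}}$. As $m_j\to\infty$, the interpolated paths converge in law to $W$ and $B$. For these paths, the open condition $\mathcal O_T$ implies $\mathcal E_j$.

Use the Skorokhod representation to make the rescaled $\xi$ paths converge almost surely. The portmanteau theorem then gives $\liminf\pi_j\ge\Prb(\mathcal O_T\mid W)$ almost surely. By uniform integrability and \eqref{eq:theta}, $\E H_j\le\theta'\ln R$ for all $j<J$ once $m_*$ is large.

\emph{The weight.} By the fourth-moment inequality, for $y>0$,
\begin{align*}
\Prb\Big(\exists\,k\le J:\ \sum_{j<k}H_j&>y+k\theta\ln R\Big)\\
&\le\sum_{k\ge1}\frac{Ck^2}{(y+k(\theta-\theta')\ln R)^4}.
\end{align*}
The right side tends to zero as $y\to\infty$. Hence, for some $C_0$ independent of $m$, the set
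\[
\mathcal A=\Big\{\prod_{i\le j}\pi_i^{-1}\le C_0R^{\theta j}\ \text{for all }0\le j\le J\Big\}
\]
has probability at least $1-\delta$. Define $\omega=\prod_{j\le J}\one_{\mathcal E_j}/\pi_j$ on $\mathcal A$, and $\omega=0$ elsewhere. Properties (i) and (ii) follow because the blocks are disjoint.

If step $k+1$ lies in block $j$, then
\[
\omega_k\le C_0R^{\theta j}\prod_{i>j}\one_{\mathcal E_i}/\pi_i ,
\]
where $0/0=0$. The product has mean at most one, and block $j$ has at most $mR^{-j}$ steps. Therefore $\sum_k\E\omega_k\le C_0m\sum_{j\ge0}R^{(\theta-1)j}$. This proves (iii), because $\theta<1$.
\end{proof}

\section{Proof of Proposition \ref{prop:key}}\label{app:key}
\begin{proof}
Fix $n>m+x$ and $t\ge m$. Define two backward paths by $\Gamma_0=n$, $\Gamma_0'=n-1$, and
\begin{align*}
\Gamma_k&=\Gamma_{k-1}-\xi_k,&\xi_k&=h_{\Gamma_{k-1}}(t-k),\\
\Gamma_k'&=\Gamma_{k-1}'-\xi_k',&\xi_k'&=h_{\Gamma_{k-1}'}(t-k).
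\end{align*}
Neither path reaches the source within $m$ steps. Until they meet, they use distinct channel variables. Thus every pair of nonmeeting paths, of any length $k\le m$, has the same probability as in Lemma~\ref{lem:wall}, with $Z_k=\Gamma_k-\Gamma_k'$.

Iterating $S_j(s+1)=S_{j-h_j(s)}(s)-h_j(s)e_j(s)$ along the paths gives
\begin{align*}
S_n(t)&\le S_{\Gamma_m}(t-m),\\
S_{n-1}(t)&\ge S_{\Gamma_m'}(t-m)-\sum_{k<m}e_{\Gamma_k'}(t-k-1).
\end{align*}
Subtract, and multiply by $\omega(1-b_n(t))$. Property (i) yields
\begin{equation}\label{eq:path}
\begin{split}
\omega(1-b_n(t))&M_{\Gamma_m}(t-m)\\
&\le\omega_0e_n(t)+\sum_{k<m}\omega_k\,e_{\Gamma_k'}(t-k-1).
\end{split}
\end{equation}

\emph{Right side.} The pair $(\omega_k,\Gamma_k')$ uses only channel variables of slots $t-k,\dots,t-1$. It is therefore independent of all $e_j(t-k-1)$. The quantity $\E[\omega_k\one\{\Gamma_k'=n-i\}]$ does not depend on $n$ or $t$. Its sum over $i$ is the value $\E\omega_k$ of Lemma~\ref{lem:wall}, since $\omega_k=0$ once the paths have met. Average over $t$ and sum over $n$. By Lemma~\ref{lem:basic} and (iii), the result is at most $(\omega_0+\sum_k\E\omega_k)X\le C_*mX$.

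\emph{Left side.} If $h_j(s)=0$, then $y_j(s)=\emptyset$ whatever node $j-1$ does. Hence $\mathcal I_j(s+1)$ is a function of $\mathcal I_{j-h_j(s)}(s)$ and $(h_i(s))_{i\ge j}$. This property fails under carrier sensing.

Fix a path $\gamma$. Let $\mathcal G$ be generated by $U$, all variables of slots before $t-m$, and the $h_i(t-k)$ with $i\ge\gamma_{k-1}$, $1\le k\le m$. Iterating the preceding property shows that
\[
\one\{\Gamma=\gamma\}(1-b_n(t))M_{\gamma_m}(t-m)
\]
is $\mathcal G$-measurable. If $\gamma'_k<\gamma_k$ for all $k$, the event $\{\Gamma'=\gamma'\}$ is independent of $\mathcal G$. By (ii), the left side of \eqref{eq:path} therefore has expectation
\begin{align*}
&\E\big[\one_{\mathcal A}(1-b_n(t))M_{\Gamma_m}(t-m)\big]\\
&\qquad\ge\E\big[\one_{\mathcal A}\,(M_{\Gamma_m}(t-m)\wedge K)\big]-K\,\E b_n(t).
\end{align*}
The path $\Gamma$ is independent of the timestamps at time $t-m$. The time average is thus at least $(1-\delta)\min_j\av{M_j\wedge K}-K\av{b_n}$. Summing over $n>m+x$ proves \eqref{eq:key}.
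\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
\begin{proof}
Here $c$ denotes positive constants depending on $(p,\psi_0)$.

\emph{Step 1: $X\ge c\sqrt N$.} We may assume $X\le\sqrt N$. Put
\[
\delta=\frac{1-\psi_0}5,\quad L=\frac{4(1+\sigma)}{\delta^{3/2}},\quad m=\lfloor\delta N\rfloor,\quad K=\frac xp .
\]
For large $N$, we have $m\ge m_*$, $x\le\delta N$, and $2\Lambda\le\delta K$. By Lemma~\ref{lem:spread}(a), the left side of \eqref{eq:key} is at least $(1-2\delta)(1-\delta)^2NK\ge(1-4\delta)NK$. Since $\psi\le1-5\delta$, we obtain $X\ge K/C_*\ge c\sqrt N$.

\emph{Step 2: $X\ge c/\psi$.} Some node $n\ge1$ has $\av{b_n}\le\psi$. By Lemma~\ref{lem:basic}, $|A_n-n/p|\le2\Lambda$ for at least half of the time. Between consecutive listening slots, $A_n$ increases by one per slot, so it lies in this range at most $4\Lambda+1$ times. Thus $\psi(4\Lambda+1)\ge1/2$. Step 1 gives $X\ge c(4\Lambda+1)$, and the claim follows.

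\emph{Step 3: $X\ge c\sqrt{N/\psi}$.} Now use the constants $m_*,C_*$ for $\delta=1/2$ and $L=1$. Let $\kappa>0$ be a small constant depending on $p$. If $\psi>\kappa^2$, Step 1 suffices. If $N\psi<m_*/\kappa^2$, Step 2 suffices. In the remaining case, suppose $X\le\kappa\sqrt{N/\psi}$, and set
\[
K=\big\lceil16(1+\sigma)\kappa\sqrt{N/\psi}\,\big\rceil,\quad x=\lceil32K\psi\rceil,\quad m=x^2 .
\]
Then $K\ge16\Lambda$, $m\ge m_*$, and $x\le33K\psi\le C\kappa\sqrt{N\psi}$. For small $\kappa$, also $m+x\le N/2$ and $K\ge2x/p$. Lemma~\ref{lem:spread}(b) and \eqref{eq:key} give
\[
\frac{Nx}{16}\le\frac{Nx}{32}+C_*x^2X .
\]
Hence $X\ge\sqrt{N/\psi}/(32C_*C\kappa)$, a contradiction for small $\kappa$. Steps 2 and 3 together prove the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:app}}\label{app:app}
\begin{proof}
Induction gives $V_n(t)\ge V_0(KF_n(t))$. Fix a round $j$, and let $T_n$ be the first time that $F_n\ge j$. Then $T_0=jK$ and
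\[
T_n=\max(T_{n-1},jK+o_n)+G_n ,
\]
where the $G_n$ are independent geometric$(p)$ variables, with variance $\sigma^2$. Solving this recursion and allowing for rounding, the lateness $Y_n=(T_{n-1}-jK-o_n)^+$ satisfies
\[
Y_n\le1+\max_{1\le i\le n}\sum_{k=i}^{n-1}(G_k-1/p-\mu).
\]
Kingman's bound \cite{kingman} states that a random walk with step mean $-\mu$ and step variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\mu)$. Thus $\E Y_n\le1+\sigma^2/(2\mu)$.

For round $j$, node $n$ listens in $Y_n+G_n$ slots and transmits in $G_{n+1}$ slots. Every active slot is counted in some round. The policy is therefore feasible for
\[
K=\Big\lceil\frac1\psi\Big(\frac{\sigma^2}{2\mu}+\frac3p\Big)\Big\rceil .
\]
The policy ignores $w$, so a version waits $(K-1)/2$ slots on average for its round. It then arrives within $o_N+Y_N+G_N$ slots. Each version contributes one unit of VAoI per slot until it, or a newer version, arrives. Hence
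\[
X\le\frac{K-1}2+N\mu+\frac{\sigma^2}{2\mu}+2 .
\]
Taking $\mu=\frac\sigma2\sqrt{(2+1/\psi)/N}$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:alarm}}\label{app:alarm}
\begin{proof}
Create a token at the source on each lane $jK$, $j\ge1$, and move it with every data delivery out of its node. Tokens that meet stay together. For a given token, let $E_n$ be the number of erasures it suffers on link $n$. Let $B_n$ be the number of lanes on which it is \emph{blocked} there because node $n$ sleeps.

All activity on links $1,\dots,n$ is determined by the channel variables of those links. Given links $1,\dots,n-1$, the token's attempts on link $n$ are independent Bernoulli$(p)$ trials. Thus the $E_n$ are i.i.d.\ geometric variables on $\{0,1,\dots\}$ with mean $\epsilon/p$, and $E_n$ is independent of the earlier links.

\emph{Step 1: Blocking is rare.} Suppose the token is blocked at link $n$ while node $n$ sleeps through a level-$l$ cell $Q$. Let $u$ be the decisive lane of $Q$ for $n$, and let $z=z_l(n)$. We claim that $z\ge1$ and that the token reaches $z$ after lane $u$.

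Otherwise, either the token is at a node $i\in[z,n-1]$ on lane $u$, or $z\le0$ and it is created later in $Q$. In the second case put $i=0$. In both cases, node $i$ is alarmed on lane $u$. Nodes $i+1,\dots,n-1$ receive the token within $Q$, on lanes at least $u$. Since cells are nested, a node asleep on lane $u$ would sleep until the end of $Q$. These nodes therefore all listen on lane $u$, and none is a barrier. The carrier then reaches node $n$, contradicting its decision to sleep.

The claim implies $E_{z+1}+\dots+E_{n-1}<\lambda_l$. This sum has at least $r_l$ terms, each positive with probability $\epsilon$. By the Chernoff bound, the event has probability at most $e^{-\epsilon r_l/8}\le e^{-\lambda_l}$. After $Q$, node $n$ senses a carrier on every lane until the token passes, so $B_n\le\lambda_l$. Hence
\begin{equation}\label{eq:block}
\E B_n\le\sum_{l:\lambda_l\ge4\ln(n+1)}\lambda_le^{-\lambda_l}\le\frac2{(n+1)^2}.
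\end{equation}
The token's transit time is $N+\sum_n(E_n+B_n)$, with mean at most $N/p+2$. As in Appendix~\ref{app:app}, $X\le K/2+2$.

\emph{Step 2: Tokens merge.} Let $\rho_i$ be the upper long-run expected rate of data deliveries to node $i$, with $\rho_0=1/K$. Clearly $\rho_i\le1/K$.

For $i\ge2$, let $i'=\lfloor i/2\rfloor$. Let $f(u)\ge u$ be the lane on which a packet starting at node $i'$ on lane $u$ reaches node $i$ when all nodes are always on. The map $f$ is nondecreasing. Until the packets from lanes $u$ and $u+1$ merge, their lane difference follows a symmetric random walk with finite, positive variance. Such a walk stays nonnegative for $k$ steps with probability $O(k^{-1/2})$ \cite[Ch.~XII]{feller}. So the image of $f$ has density at most $\Prb(f(u+1)>f(u))\le C/\sqrt i$.

Tokens that are not blocked on links $i'+1,\dots,i$ arrive in this image. By \eqref{eq:block}, the other tokens have rate at most $C/i$. Therefore
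\begin{equation}\label{eq:rho}
\rho_i\le C/(K+\sqrt i).
\end{equation}

\emph{Step 3: Few cells are busy.} Fix $n$, and put $K_n=K+\sqrt n$. Call a cell \emph{busy} if node $n$ senses a carrier on its decisive lane. Let $\beta_l$ be the upper long-run expected number of busy level-$l$ cells per lane. We show that $\beta_l\le C/K_n$. Since $\beta_l\le1/\lambda_l$, we may assume $\lambda_l<K_n$.

Let $z=\max(z_l(n),0)$. A cell can be busy only if a token is in $[z,n-1]$ on its decisive lane, or if $z=0$ and a token is created in the cell. From each group arriving at node $z$, select the oldest token; for $z=0$, select every token. The stay of a selected token in $[z,n-1]$ meets at most
\[
2+\frac1{\lambda_l}\sum_{k=z+1}^n(E_k+B_k)
\]
level-$l$ cells. The selection depends only on links $1,\dots,z$, so it is independent of these $E_k$. We bound the blocking terms by summing over all tokens. Using \eqref{eq:block} and \eqref{eq:rho},
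\[
\beta_l\le\rho_z\Big(3+\frac{2r_l\epsilon}{p\lambda_l}\Big)+\frac2{K(z+1)}\le\frac C{K+\sqrt z}.
\]
Finally, $n-z\le CK_n$ gives $\sqrt n\le\sqrt z+K_n/2+C$. Thus $K_n\le C(K+\sqrt z)$, as required.

\emph{Step 4: Counting listening lanes.} Let $l_n$ be the least level with $\lambda_{l_n}\ge4\ln(n+1)$. Node $n$ listens only on probe lanes of top-level cells, on probe lanes of children of busy cells, and inside busy level-$l_n$ cells. Hence
\[
\bar\nu_n\le\frac2{\lambda_{l^*}}+4\sum_l\beta_l+\lambda_{l_n}\beta_{l_n}\le C\,\frac{\ln K_n}{K_n},
\]
where we used $\beta_l\le(C/K_n)\wedge(1/\lambda_l)$ and $\lambda_{l_n}\le C\ln K_n$. Rule 3 gives $\bar\eta_{n-1}\le\bar\nu_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:cs}}\label{app:cs}
\begin{proof}
Fix a feasible carrier-sensing policy. We may assume $X\le\psi^{-3/2}$. Set $n_0=\lceil\psi^{-2}\rceil$, $k_0=\epsilon n_0/(4p)$, $H=\lceil8X\rceil+1$, and
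\[
r=\Big\lfloor\frac{\ln(1/\psi)}{4\ln(1/p)}\Big\rfloor .
\]
For small $\psi$, we have $n_0+r\le N$.

For each $g$ with $w(g-1)=1$, start a token at the source on lane $g$. Move it across link $n$ whenever $b_nh_n=1$. It reaches the destination no later than its version, or a newer one, does. Define $E_n$ as in Appendix~\ref{app:alarm}, and let $B$ be the token's total number of blocked lanes. The $E_n$ are again i.i.d.\ and independent of $w(g-1)$. If $B=\infty$, we complete them using auxiliary trials.

The token's transit time is at least $((N+\sum_nE_n)\wedge H')+(B\wedge H)$ for any $H'$. Summing these bounded contributions to the VAoI and letting $H'\to\infty$ shows that the long-run mean of $B\wedge H$ per token is at most $X$. Thus at most a fraction $1/8$ of the tokens have $B\ge H$.

Induction on $t$ shows that $\mathcal I_n(t)$ depends only on $U$, $w$, and channel variables on lanes at most $t-n$. Hence all listening decisions on lane $u$ are determined by $U$, $w$, and earlier lanes.

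Suppose the token begins a lane at node $i<n_0$. Call this lane \emph{exposed} if one of the nodes $i+1,\dots,i+r$ sleeps on it. On an exposed lane, the token is blocked with conditional probability at least $p^r$. The expected number of exposed lanes up to the $H$-th blocking is therefore at most $Hp^{-r}$. So the probability that $B<H$ and at least $k_0$ lanes are exposed is at most $Hp^{-r}/k_0=O(\psi^{1/4})$.

By Kolmogorov's inequality, with probability at least $8/9$,
\begin{equation}\label{eq:kol}
\max_{n\le n_0}\Big|\sum_{i\le n}E_i-\frac{n\epsilon}p\Big|\le3\sigma\sqrt{n_0}.
\end{equation}
For small $\psi$, at least half of the tokens therefore satisfy \eqref{eq:kol}, have $B<H$, and have fewer than $k_0$ exposed lanes.

Such a token begins at least $\sum_{i\le n_0}E_i\ge2k_0$ lanes at nodes below $n_0$. Its unexposed lanes supply at least $k_0r$ pairs $(n,u)$ for which node $n\le n_0+r$ listens on lane $u$. Each of these pairs satisfies $|u-g-n\epsilon/p|\le C(X+1/\psi)$, so a pair is supplied by at most $C(X+1/\psi)$ tokens. Comparing with the listening budgets gives
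\[
(n_0+r)\psi\ge\frac{p_gk_0r}{2C(X+1/\psi)}.
\]
Thus $X+1/\psi\ge c'r/\psi$ for some $c'(p,p_g)>0$. Since $r$ is of order $\ln(1/\psi)$, the theorem follows for small $\psi$.
\end{proof}

\end{document}
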